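# Unbiasedness of Valid Inferential Models: Pivotal Likelihood Ratios, and Dominated Unbiased Contours

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood ratio supplies the standard valid possibility contour, and unbiasedness supplies the standard finite-sample theory of optimality. This paper determines when the two are compatible. In any smooth parametric model, in any dimension and at any sample size, the likelihood-ratio test of a point hypothesis is unbiased at all levels and all null values if and only if the likelihood ratio is a pivot. This gives the exact scope of a conjecture of Schweder for the full parameter. The same equivalence holds for every ranking of Neyman–Pearson form. In models without ancillary events, an exact unbiased contour that does not come from such a pivot is dominated: another exact contour has no larger concentration loss at any data point, and strictly smaller Choquet risk at every parameter value.

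For multivariate exponential families, unbiasedness at one sample size is shown to be equivalent to exactness of the saddlepoint formula from that sample size on. Two classifications follow. Among families with all exponential moments, only the normal has an unbiased likelihood ratio. Among Gaussian graphical models, exactly the chordal ones do. In one dimension, the contour built from the most accurate unbiased intervals is inadmissible unless the family is normal, gamma or inverse Gaussian. Finally, the leading bias of the likelihood ratio is found to be of order $n^{-3}$, and the characterization is extended to profile likelihoods for canonical parameters.

## 1 Introduction

Neyman and Pearson left two recipes for a two-sided test. One ranks the data by the likelihood ratio. The other requires unbiasedness and then optimizes power. Valid inferential models (IMs; Martin and Liu, 2013) have inherited both. The default IM is the calibrated likelihood ratio, which is asymptotically efficient (Martin and Williams, 2025). In finite samples, Raner (2026a) measures efficiency by Choquet risk and obtains optimal contours by restricting to unbiased ones.

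In Raner's normal and exponential examples the two recipes give the same contour. He also discusses a conjecture of Schweder (2018), that confidence curves based on the deviance are always unbiased. Biased likelihood-ratio tests are known, so he suggests that the property belongs to suitably structured families, leaving open which ones. This leads to the question studied here: **when is the likelihood-based IM unbiased, and when can an unbiased IM be efficient?**

Existing answers are partial. Invariance gives sufficient conditions, beginning with Pitman (1939) and continuing in multivariate analysis with, for example, Sugiura and Nagao (1968). The closest characterization is due to Bar-Lev, Bshouty and Letac (2002). For continuous exponential families on the line, they show that the likelihood-ratio test equals the uniformly most powerful unbiased (UMPU) test only in the normal, gamma and inverse Gaussian cases. Bar-Lev and Hoessly (2026) compare further two-sided p-values in the same setting. These three families are also the only ones on the line with an exact saddlepoint density (Daniels, 1980; Blæsild and Jensen, 1985). We know of no characterization for vector parameters, or outside exponential families.

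The main contributions are as follows.

1. In a general smooth model, the likelihood-ratio contour is unbiased if and only if the likelihood ratio is a pivot. The same is true with any function of the data in the denominator (Theorem 3.2).
2. In the absence of ancillary events, an exact unbiased contour either comes from such a pivot or is dominated, data point by data point, in concentration loss (Theorem 3.4). The UMPU contour is therefore inadmissible outside the three families above (Corollary 4.5).
3. In exponential families of any dimension, unbiasedness is equivalent to exactness of the saddlepoint formula (Theorem 4.1). It forces a rigid form on every cumulant function (Theorem 4.2), and in Gaussian graphical models it is equivalent to chordality (Theorem 4.4).

Section 2 fixes the setting and Section 3 develops the general theory. Section 4 treats exponential families. Section 5 measures the size of the bias, and Section 6 considers nuisance parameters. Section 7 concludes. Two analytic proofs are placed in the appendix.

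## 2 Background: contours, rankings, and unbiasedness

### 2.1 Contours and concentration risk

Let $X\sim P_\theta$, where $\Theta\subseteq\mathbb R^d$ is open and connected. A *possibility contour* is a jointly measurable function $\pi_x(\theta)\in[0,1]$ with $\sup_\theta\pi_x(\theta)=1$. It is *valid* if $P_\theta\{\pi_X(\theta)<\alpha\}\le\alpha$ for all $\theta$ and $\alpha$. It is *exact* if $\pi_X(\theta)$ is uniform under each $P_\theta$. A *randomized* contour may also depend on auxiliary variables with a known law.

**Definition 2.1** (Raner, 2026a). The contour is *unbiased* if
$$P_\theta\{\pi_X(\theta)\le\alpha\}\le P_\vartheta\{\pi_X(\theta)\le\alpha\}\qquad\text{for all }\theta,\vartheta\in\Theta,\ \alpha\in[0,1].$$

We call $\{x:\pi_x(\theta)\le\alpha\}$ a *rejection region* of $\theta$, and its complement an *acceptance region*. Sets that differ by a null set are identified.

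Fix a $\sigma$-finite measure $\lambda$ on $\Theta$ with the same null sets as Lebesgue measure. The Choquet loss and risk for the concentration penalty are
$$L(\pi_x)=\int_0^1\lambda\{\vartheta:\pi_x(\vartheta)\ge\alpha\}\,d\alpha=\int\pi_x\,d\lambda,\qquad R(\theta,\pi)=E_\theta L(\pi_X).$$
Thus the loss is the size of the confidence set, averaged over all levels.

### 2.2 Ratio rankings

The following is assumed throughout.

**Assumption 2.2.** Each $P_\theta$ has a positive density $p_\theta$ with respect to a $\sigma$-finite measure $\nu$. The map $\theta\mapsto p_\theta(x)$ is continuously differentiable, and $\int\sup_{\theta\in B}\|\nabla p_\theta\|\,d\nu<\infty$ for every compact $B\subset\Theta$.

For a measurable $g$ with values in $(0,\infty)$, define the *ratio ranking* and its validification by
$$q_x(\theta)=\frac{p_\theta(x)}{g(x)},\qquad \pi^g_x(\theta)=P_\theta\{q_X(\theta)\le q_x(\theta)\}.$$
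The ranking is a *pivot* if the law of $q_X(\theta)$ under $P_\theta$ does not depend on $\theta$.

The choice $g=\sup_\vartheta p_\vartheta$, when finite, gives the likelihood-ratio (LR) contour. The choice $g=1$ orders the data by their density. A mixture $g=\int p_\vartheta\,w(d\vartheta)$ gives the ranking that minimizes $w$-averaged concentration risk (Pratt, 1961; Raner, 2026b). For general $g$ the function $\pi^g$ need not have supremum one, which plays no role in Section 3.1.

Write $A_{\theta,c}=\{x:q_x(\theta)>c\}$. Since the $P_\theta$ share their null sets, the acceptance regions of $\pi^g$ are these sets and their monotone limits. Hence $\pi^g$ is unbiased exactly when
$$P_\vartheta(A_{\theta,c})\le P_\theta(A_{\theta,c})\qquad\text{for all }\theta,\vartheta\text{ and }c>0.\tag{1}$$

## 3 Theory

### 3.1 Unbiasedness and pivots

Unbiasedness concerns the law of the ranking under false parameter values, whereas pivotality concerns its law at the truth. They are connected by
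$$\Phi_c(\theta)=\int(p_\theta-cg)_+\,d\nu=E_\theta\Big(1-\frac{c}{q_X(\theta)}\Big)_+,$$
which depends only on the law at the truth.

**Lemma 3.1.** *For all $\theta,\vartheta$ and $c>0$,*
$$P_\theta(A_{\theta,c})-P_\vartheta(A_{\theta,c})=\Phi_c(\theta)-\Phi_c(\vartheta)+\int_{A_{\theta,c}\triangle A_{\vartheta,c}}|p_\vartheta-cg|\,d\nu.$$

*Proof.* The integral of $g$ over $A_{\theta,c}$ is at most $1/c$, so all terms are finite. The function $p_\vartheta-cg$ is positive precisely on $A_{\vartheta,c}$. Therefore
$$\int_{A_{\theta,c}}(p_\vartheta-cg)\,d\nu=\Phi_c(\vartheta)-\int_{A_{\theta,c}\triangle A_{\vartheta,c}}|p_\vartheta-cg|\,d\nu.$$
Subtract this from $\int_{A_{\theta,c}}(p_\theta-cg)\,d\nu=\Phi_c(\theta)$. ∎

**Theorem 3.2.** *For any ratio ranking, and in particular for the likelihood ratio, the following are equivalent:*

*(a) $\pi^g$ is unbiased;*

*(b) for almost every $\theta$ and every $c>0$, the gradient of $\vartheta\mapsto P_\vartheta(A_{\theta,c})$ vanishes at $\vartheta=\theta$;*

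*(c) the ranking is a pivot.*

*Proof.* By (1), (a) implies (b). Under (c), each $\Phi_c$ is constant, so Lemma 3.1 gives (1) and hence (a).

Assume (b). For almost every $\theta$, the finite vector measure
$$E\mapsto\int 1\{q_x(\theta)\in E\}\,\nabla p_\theta(x)\,\nu(dx),\qquad E\subseteq(0,\infty),$$
vanishes on every half-line $(c,\infty)$, so it is zero. Take $f\in C_c^1(0,\infty)$. Since $p_\theta\nabla q=q\nabla p_\theta$, differentiation under the integral gives
$$\nabla_\theta E_\theta f(q_X(\theta))=\int\{f(q)+qf'(q)\}\,\nabla p_\theta\,d\nu,\qquad q=q_x(\theta).$$
The factor in braces is a bounded continuous function of $q$. The right side is thus continuous in $\theta$ and zero almost everywhere, so it is identically zero. As $\Theta$ is connected, $E_\theta f(q_X(\theta))$ is constant. These functions $f$ determine the law, which proves (c). ∎

The step from (c) to (a) is a group-free version of the comparison of regions used by Pitman (1939) and by Sugiura and Nagao (1968). In their arguments the group provides the pivot. The converse shows that no other structure can take the pivot's place.

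**Corollary 3.3.** *If the probability of some sample point is positive and varies with $\theta$, then no $\pi^g$ is unbiased, with or without randomized breaking of ties.*

*Proof.* The sets $A_{\theta,c}$ remain acceptance regions after ties are broken. So in either case unbiasedness gives (1), and the ranking is a pivot. At the given point $x$, the continuous function $\theta\mapsto q_x(\theta)$ then takes values in the countable set of atoms of the common law. It must be constant, and so must $p_\theta(x)$, a contradiction. ∎

### 3.2 Unbiasedness and efficiency

When the likelihood ratio is not a pivot, one might look for an unbiased contour of some other form. The next theorem shows that such a contour is inadmissible. An event is *ancillary* if its probability does not depend on $\theta$. In a boundedly complete model, every ancillary event has probability zero or one.

**Theorem 3.4.** *Suppose that every ancillary event has probability zero or one. Let $\pi$ be an exact, unbiased, non-randomized contour with finite risk. Then at least one of the following holds.*

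*(A) There is a pivotal ratio ranking such that, for almost every $\theta$, every $A_{\theta,c}$ is an acceptance region of $\pi$. In other words, $\pi$ equals $\pi^g$ up to the breaking of ties.*

*(B) There is an exact randomized contour $\pi'$ with*
$$E\{L(\pi')\mid X=x\}\le L(\pi_x)\qquad\text{for every }x,$$
*with strict inequality on a non-null set. In particular, $R(\theta,\pi')<R(\theta,\pi)$ for every $\theta$.*

We say that $\pi$ is *dominated* in case (B). The proof tries to exchange plausibility around cycles of sample points. If no cycle is profitable, the exchange rates define the function $g$. This use of cycles is adapted from convex analysis and optimal transport (Rockafellar, 1966; Beiglböck et al., 2009), and has a parallel in fair division (Barbanel, 2005).

*Proof.* We may take $\nu$ to be a probability measure. "Almost every" refers to products of $\nu$ and $\lambda$. Call $(x_1,\theta_1,x_2,\dots,\theta_N,x_{N+1})$ a *chain* if
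$$\delta_i:=\pi_{x_i}(\theta_i)-\pi_{x_{i+1}}(\theta_i)>0,\qquad i=1,\dots,N.$$
Its *gain* is
$$\gamma=\sum_{i=1}^N\log\frac{p_{\theta_i}(x_{i+1})}{p_{\theta_i}(x_i)}.$$
Sequences that are not chains have gain $-\infty$. A *cycle* is a chain with $x_{N+1}=x_1$.

**Case 1: for some $N$, the cycles with $\gamma>0$ have positive $(\nu\otimes\lambda)^N$-measure.** On each cycle put
$$a_1=1,\qquad a_i=a_{i-1}\frac{p_{\theta_i}(x_i)}{p_{\theta_{i-1}}(x_i)},\quad i=2,\dots,N.$$
Choose a set $\mathcal S$ of such cycles, still of positive measure, on which:

- all $\theta_i$ lie in a fixed set of finite $\lambda$-measure;
- $a_i/\delta_i$, $1/p_{\theta_i}(x_i)$ and $1/p_{\theta_i}(x_{i+1})$ are bounded;
- $\pi_{x_i}(\theta_i)\le1-\eta$ for some $\eta>0$.

The last restriction is possible because exactness gives $\pi<1$ almost everywhere.

Let $s_i(x,\theta,y)$ be the integral of $1_{\mathcal S}\,a_i/\delta_i$ over all coordinates except $(x_i,\theta_i,x_{i+1})$, which is held at $(x,\theta,y)$. Set
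$$s_\theta(x,y)=\varepsilon\sum_i\{s_i(x,\theta,y)+s_i(y,\theta,x)\}.$$
This is symmetric in $x$ and $y$. For small $\varepsilon>0$, the bounds on $\mathcal S$ give $s_\theta(x,y)\le p_\theta(x)$ everywhere.

Draw $Y\sim\nu$ and a uniform $U$, independent of each other and of $X$. Define
$$\pi'(\theta)=\begin{cases}\pi_Y(\theta),&U<s_\theta(X,Y)/p_\theta(X),\\ \pi_X(\theta),&\text{otherwise.}\end{cases}$$
Under $P_\theta$, the sample point used in this definition has density
$$p_\theta(y)-\int s_\theta(y,z)\,\nu(dz)+\int s_\theta(x,y)\,\nu(dx)=p_\theta(y).$$
So $\pi'$ is exact. It agrees with $\pi_X$ wherever $\pi_X>1-\eta$, so it has supremum one.

Given $X=x$, the expected change in loss is
$$\Delta(x)=\iint\frac{s_\theta(x,y)}{p_\theta(x)}\{\pi_y(\theta)-\pi_x(\theta)\}\,\nu(dy)\lambda(d\theta)
=\varepsilon\sum_{i=1}^N\int_{\mathcal S,\ x_i=x}\Big\{\frac{a_{i-1}}{p_{\theta_{i-1}}(x)}-\frac{a_i}{p_{\theta_i}(x)}\Big\}.$$
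Here indices are read modulo $N$, and the last integral runs over all coordinates except $x_i$. The terms with $i\ge2$ vanish by the choice of $a_i$. For $i=1$ the integrand is $(e^{-\gamma}-1)/p_{\theta_1}(x)<0$. This proves (B).

**Case 2: for every $N$, almost every cycle has $\gamma\le0$.** Let $\Lambda(x,y)$ be the supremum over $N$ of the essential supremum of the gain, taken over the intermediate coordinates of sequences from $x$ to $y$. By Fubini's theorem, $\Lambda$ is measurable and has two properties.

(i) For every $x$, and almost every $(y,\theta,z)$ with $\pi_y(\theta)>\pi_z(\theta)$,
$$\Lambda(x,z)\ge\Lambda(x,y)+\log\{p_\theta(z)/p_\theta(y)\}.$$

(ii) For almost every $(x,y)$, if $\Lambda(x,y)$ and $\Lambda(y,x)$ both exceed $-\infty$, then their sum is at most zero. In particular, both are finite.

The first follows by appending a step to a chain, and the second by joining two chains into a cycle.

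We also use the following consequence of the fact that $\pi_X(\theta)$ has no atoms. If $\pi_y(\theta)\le\pi_z(\theta)$ for almost every $(y,z)\in E\times E^c$, then $E$ is a rejection region of $\theta$.

Put $E_x=\{y:\Lambda(x,y)>-\infty\}$. For almost every $x$ we have $\pi_x(\theta)>0$ for almost every $\theta$. Exactness and chains of length one then give $\nu(E_x)>0$. By (i), $E_x$ is a rejection region of almost every $\theta$. Unbiasedness implies that almost every $\theta$ minimizes the continuous function $\vartheta\mapsto P_\vartheta(E_x)$. Thus $E_x$ is ancillary, and $\nu(E_x)=1$.

By (ii), $\Lambda$ is now finite almost everywhere. Choose $x_0$ such that $\Lambda(x_0,\cdot)$ is finite almost everywhere, and put $g=e^{\Lambda(x_0,\cdot)}$, with $g=1$ on the exceptional set. Property (i) becomes
$$\pi_y(\theta)>\pi_z(\theta)\ \Longrightarrow\ q_y(\theta)\ge q_z(\theta)\qquad\text{for almost every }(y,\theta,z).$$
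Hence, for almost every $\theta$, each $A_{\theta,c}^c$ is a rejection region of $\pi$. Since $\pi$ is unbiased, condition (b) of Theorem 3.2 holds. The ranking is therefore a pivot, which proves (A). ∎

**Remark 3.5.** The dominating contour differs from $\pi$ only on a set of finite $\lambda$-measure. In case (A), no such modification can dominate, provided that $\int\pi_x(\theta)g(x)\,\nu(dx)$ is bounded in $\theta$. Indeed, the Neyman–Pearson lemma, applied at each level and then integrated, gives $\int\Delta g\,d\nu\ge0$.

## 4 Exponential families

Let $X_1,\dots,X_n$ be independent with density $e^{\theta\cdot x-k(\theta)}$ with respect to a measure on $\mathbb R^d$. Assume that the family is minimal and steep, and let $\Theta$ be the interior of its natural parameter space. Then $\mu=\nabla k$ is a diffeomorphism from $\Theta$ onto the interior $M$ of the convex support (Barndorff-Nielsen, 1978). Denote its inverse by $\hat\theta$.

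With $k^*$ the Legendre transform of $k$, put
$$D(x,\theta)=k^*(x)-\theta\cdot x+k(\theta),\qquad J(dx)=\sqrt{\det\nabla^2k^*(x)}\,dx,\qquad x\in M.$$
These are the Kullback–Leibler divergence of $P_{\hat\theta(x)}$ from $P_\theta$, and Jeffreys' measure.

We consider sample sizes for which the maximum likelihood estimate exists, meaning that $\bar X_n\in M$ almost surely. The law of $\bar X_n$ can then be written as
$$e^{-nD(x,\theta)}\,m_n(dx),\tag{2}$$
where $m_n$ is locally finite on $M$ and does not depend on $\theta$. Assumption 2.2 holds, and the likelihood ratio is $e^{-nD(\bar X_n,\theta)}$. The *renormalized saddlepoint approximation* is the probability measure proportional to $e^{-nD(x,\theta)}J(dx)$.

### 4.1 Exact saddlepoints

**Theorem 4.1.** *For any such $n$, the following are equivalent:*

*(a) the LR contour is unbiased at sample size $n$;*

*(b) the volume $V(h)=J\{x:D(x,\theta)\le h\}$ does not depend on $\theta$, and $c(t)=\int e^{-tD(x,\theta)}J(dx)$ is finite at $t=n$;*

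*(c) the renormalized saddlepoint approximation is exact at every sample size $N\ge n$;*

*(d) the LR contour is unbiased at every sample size $N\ge n$.*

*Proof.* (a)⇒(b). By Theorem 3.2 and (2), $V_n(h)=m_n\{D(\cdot,\theta)\le h\}$ is finite and does not depend on $\theta$. We show that $m_n$ is a multiple of $J$, using the averaging argument for uniformly distributed measures (Christensen, 1970).

Let $\omega(h)$ be the volume of a Euclidean ball of radius $\sqrt{2h}$ in $\mathbb R^d$. For $f\in C_c(M)$ put
$$f_h(x)=\frac1{\omega(h)}\int 1\{D(x,\hat\theta(y))\le h\}\,f(y)\,J(dy).$$
The function $D(x,\hat\theta(y))$ is convex in $x$. Near $x=y$ it equals $\frac12(x-y)^\top\nabla^2k^*(y)(x-y)+O(\|x-y\|^3)$, uniformly over the support of $f$. So, as $h\downarrow0$, $f_h\to f$ uniformly, with supports in a fixed compact subset of $M$. Fubini's theorem gives
$$\frac{V_n(h)}{\omega(h)}\int f\,dJ=\int f_h\,dm_n\longrightarrow\int f\,dm_n.$$
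Hence $V_n(h)/\omega(h)$ has a finite limit $C$, and $m_n=CJ$. Since (2) is a probability measure, $C>0$ and (b) follows.

(b)⇒(c). For $N\ge n$, the number $c(N)$ is finite and does not depend on $\theta$. Whenever $\theta+\xi\in\Theta$, it follows that
$$\frac1{c(N)}\int e^{N\xi\cdot x}e^{-ND(x,\theta)}J(dx)=e^{N\{k(\theta+\xi)-k(\theta)\}}.$$
The right side is $E_\theta e^{N\xi\cdot\bar X_N}$, so the two laws coincide.

(c)⇒(d). Comparison with (2) shows that $\int e^{-ND(\cdot,\theta)}dJ$ is free of $\theta$ for each $N\ge n$. These numbers are the moments of the image of the finite measure $e^{-nD}J$ under $e^{-D}\in(0,1]$. They determine that image, so $D(\bar X_N,\theta)$ is a pivot. Theorem 3.2 gives (d), which contains (a). ∎

We call the family *pivotal at $n$* when these conditions hold. On the line, the families with an exact renormalized saddlepoint density are the normal, gamma and inverse Gaussian, up to affine maps (Daniels, 1980; Blæsild and Jensen, 1985). Theorem 4.1 thus explains why the same list appears in Bar-Lev, Bshouty and Letac (2002).

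A local invariant will be useful. Consider the following condition.

**Condition (C).** For each compact $B\subset\Theta$ there is an $r$ with $\sup_{\theta\in B}\int|E_\theta e^{i\xi\cdot X_1}|^r\,d\xi<\infty$.

Let $\kappa_{ijl}$ and $\kappa_{ijlm}$ be the cumulants of $X_1$ under $P_\theta$, after standardizing its covariance to the identity. The *Bartlett factor* is
$$b(\theta)=\frac{3\rho_{13}+2\rho_{23}-3\rho_4}{12},$$
where
$$\rho_{13}=\sum_l\Big(\sum_i\kappa_{iil}\Big)^2,\qquad\rho_{23}=\sum_{i,j,l}\kappa_{ijl}^2,\qquad\rho_4=\sum_{i,j}\kappa_{iijj}.$$
Under (C), the saddlepoint expansion (Barndorff-Nielsen and Cox, 1979; McCullagh, 1987, Ch. 6) states that, uniformly on compact subsets of $M$,
$$m_n(dx)=\Big(\frac n{2\pi}\Big)^{d/2}\Big\{1-\frac{b(\hat\theta(x))}{2n}+O(n^{-2})\Big\}J(dx).\tag{3}$$
By Theorem 4.1(c), a family that satisfies (C) and is pivotal at even one sample size has constant $b$.

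### 4.2 A rigidity theorem

The one-dimensional classification rests on ordinary differential equations, which are not available in higher dimensions. Instead, we let the sample size $t$ in Theorem 4.1(b) take complex values.

**Theorem 4.2.** *Suppose that the family is pivotal at some $n$. Fix $\theta\in\Theta$ and $\xi\ne0$, and let $I=\{s:\theta+s\xi\in\Theta\}$. There is a finite positive measure $\rho$, carried by $\{y:sy<1\text{ for all }s\in I\}$, such that*
$$k(\theta+s\xi)-k(\theta)-s\,\xi\cdot\mu(\theta)=\int\frac{s^2}{1-sy}\,\rho(dy),\qquad s\in I.$$

The proof is in Appendix A.1. For $y\ne0$, the integrand is the cumulant function of a centred compound Poisson law with exponential jumps. Every linear statistic $\xi\cdot X_1$ is therefore infinitely divisible, with a normal part and a mixture of exponential jumps.

**Corollary 4.3.** *In a family that is pivotal at some $n$, every linear statistic with all exponential moments is normal. In particular, if $\Theta=\mathbb R^d$, the LR contour is unbiased if and only if the family is a normal location family.*

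*Proof.* For such a statistic $I=\mathbb R$, so $\rho$ is carried by $\{0\}$ and the cumulant function is quadratic. If $\Theta=\mathbb R^d$, this holds in every direction, so $X_1$ is normal. Conversely, the normal likelihood ratio is a pivot. ∎

For example, one bounded coordinate of the sufficient statistic is enough to make the LR contour biased. This covers the von Mises–Fisher and Bingham families in every dimension.

### 4.3 Gaussian graphical models

Let $G$ be a graph on $v$ vertices. Let $\mathcal L_G$ be the space of symmetric matrices that vanish at all pairs of distinct non-adjacent vertices. The graphical model consists of the laws $N_v(0,K^{-1})$ with $K\in\mathcal L_G$ positive definite. The graph is *chordal* if it has no induced cycle of length four or more.

**Theorem 4.4.** *At any sample size for which the maximum likelihood estimate exists almost surely, the LR contour for $K$ is unbiased if and only if $G$ is chordal.*

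Exact distribution theory for chordal graphs is classical (Dawid and Lauritzen, 1993), so the main content is the converse. For conjugate normalizing constants, Wong, Moffa and Kuipers (2025) showed that a related chordal formula does not extend to all graphs.

*Proof.* Suppose that $G$ is chordal. In a perfect ordering of the vertices, the model is parametrized by the regressions of each variable on its earlier neighbours, with freely varying coefficients and residual variances. The likelihood ratio is the product of the regression likelihood ratios. Given the earlier variables, each factor has a law that depends only on $n$ and the number of regressors. The product is a pivot, and Theorem 3.2 applies.

For the converse, note that the sufficient statistic has a characteristic function of modulus
$$|\det(I_v-2iK^{-1}\Xi)|^{-1/2}\le\big(1+4\|K^{-1/2}\Xi K^{-1/2}\|^2\big)^{-1/4},\qquad\Xi\in\mathcal L_G,$$
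where the norm is that of the trace inner product. So (C) holds. It is enough to show that constant $b$ forces chordality.

*Step 1: the value at the identity.* Let $G$ have $e$ edges, $\tau$ triangles and degrees $d_i$, and put $s=\sum_i d_i^2$. Let $(H_a)$ be the orthonormal basis of $\mathcal L_G$ consisting of the matrix units $E_{ii}$ and the matrices $F_{ij}=(E_{ij}+E_{ji})/\sqrt2$ for edges $ij$. Write $H\circ H'=(HH'+H'H)/2$, and let $\mathsf P$ be the orthogonal projection onto $\mathcal L_G$. The matrix $Q=\sum_aH_a^2=\operatorname{diag}(1+d_i/2)$ lies in $\mathcal L_G$.

Expanding the cumulant function $-\frac12\log\det(I_v-\sum_a t_aH_a)$ gives
$$\rho_{13}=8\|Q\|^2,\qquad\rho_{23}=8\sum_{a,a'}\|\mathsf P(H_a\circ H_{a'})\|^2,\qquad\rho_4=4\|Q\|^2+8\sum_{a,a'}\|H_a\circ H_{a'}\|^2.$$
The nonzero products are the following.

| Product | Squared norm | Ordered pairs | Pairs with product in $\mathcal L_G$ |
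|---|---|---|---|
| $E_{ii}\circ E_{ii}$ | $1$ | $v$ | all |
| $E_{ii}\circ F_{ij}$ | $1/4$ | $4e$ | all |
| $F_{ij}\circ F_{ij}$ | $1/2$ | $e$ | all |
| $F_{ij}\circ F_{jl}$, $i\ne l$ | $1/8$ | $s-2e$ | $6\tau$ |

The remaining products in the last row are orthogonal to $\mathcal L_G$. Hence
$$\rho_{13}=8v+16e+2s,\qquad\rho_{23}=8v+12e+6\tau,\qquad\rho_4=12v+18e+2s,$$
and
$$b(I_v)=\frac v3+\frac{3e}2+\tau.\tag{4}$$

*Step 2: degeneration along an edge.* Suppose that $12$ is an edge. Form $G'$ by changing the edges between $\{1,2\}$ and each other vertex $j$ as follows. Join $j$ to $1$ if it was joined to both, and join $j$ to $2$ if it was joined to at least one. This is the operation of Kelmans (1981). It preserves $v$ and $e$.

We claim that if $b$ is constant for $G$, then it equals the same constant for $G'$. Let $B_\varepsilon$ send the coordinate vector $\mathbf e_2$ to $\mathbf e_1+\varepsilon\mathbf e_2$ and fix the others. The space $\mathcal L_G^\perp$ is spanned by the $F_{ij}$ for non-edges. Consider its image under $H\mapsto B_\varepsilon HB_\varepsilon^\top$.

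- If $j$ is adjacent to neither $1$ nor $2$, the span of $F_{1j}$ and $F_{2j}$ is preserved.
- If $j$ is adjacent to exactly one of them, the image of the corresponding non-edge matrix tends to $F_{1j}$ as $\varepsilon\to0$.
- All other non-edge matrices are fixed.

Taking orthogonal complements, $B_\varepsilon^{-\top}\mathcal L_GB_\varepsilon^{-1}$ converges to $\mathcal L_{G'}$.

The Bartlett factor is defined for any linear space of concentration matrices. It is jointly continuous in the space and in its positive definite element $K$, and it is unchanged by an invertible linear transformation of the observations. Every positive definite element of $\mathcal L_{G'}$ is a limit of positive definite elements of the transformed spaces. This proves the claim.

*Step 3: counting triangles.* The operation does not change the number of triangles containing both or neither of $1,2$. Let $jl$ be an edge disjoint from $\{1,2\}$. The number of triangles on $jl$ with apex $1$ or $2$ is also unchanged, with one exception. If one endpoint is adjacent only to $1$ and the other only to $2$, that number rises from zero to one. So $\tau$ increases by the number of induced four-cycles through the edge $12$.

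Now suppose that $G$ has an induced cycle $1,2,\dots,r$ with $r\ge4$. If $r\ge5$, then $2,3,\dots,r$ is an induced cycle of $G'$. Repeating the operation, we reach an induced four-cycle, and one more operation strictly increases $\tau$. If $b$ were constant for $G$, Step 2 and (4) would keep $\tau$ fixed throughout. This is a contradiction. ∎

### 4.4 Dominated unbiased contours

In continuous exponential families, admissible tests of point hypotheses have convex acceptance regions (Birnbaum, 1955). For contours with such regions, the pivot in Theorem 3.4 can only be the likelihood ratio.

**Corollary 4.5.** *Suppose that $\bar X_n$ has a positive Lebesgue density on $M$, and that the family is not pivotal at $n$. Then every exact, unbiased, non-randomized contour based on $\bar X_n$, with convex acceptance regions and finite risk, is dominated. In particular, for $d=1$, a UMPU contour with finite risk is dominated unless the family is normal, gamma or inverse Gaussian.*

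*Proof.* The statistic $\bar X_n$ is complete, so Theorem 3.4 applies. Suppose that (A) holds, with $q_x(\theta)=e^{-nD(x,\theta)}/g(x)$. Since this is a pivot, its essential supremum $c^*$ over $x$ does not depend on $\theta$.

For almost every $\theta$ and every $c<c^*$, the set $A_{\theta,c}$ is convex and non-null. By Theorem 3.2(b), its barycentre under $P_\theta$ is $\mu(\theta)$, which is therefore an interior point. Also, for almost every $\theta$, the measurable function $g$ is approximately continuous at $\mu(\theta)$. The approximate limit of $q_\cdot(\theta)$ at that point is $1/g(\mu(\theta))$. It is at most $c^*$, and at least every $c<c^*$.

Thus $g=1/c^*$ almost everywhere. The likelihood ratio is then a pivot, contrary to assumption, so (B) holds. The last statement follows because UMPU acceptance regions are intervals. ∎

Raner (2026a) shows that the UMPU contour minimizes concentration risk among unbiased contours. Corollary 4.5 says that, outside three families, this optimum is inadmissible among exact contours. The exchanges in the proof move length between confidence levels, which is possible because Choquet loss evaluates all levels together.

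## 5 The size of the bias

Although exact unbiasedness is rare, in continuous families it fails by very little. Write $F_j$ and $f_j$ for the $\chi^2_j$ distribution function and density.

**Theorem 5.1.** *Assume (C), fix $\theta\in\Theta$ and $\alpha\in(0,1)$, and let $w=F_d^{-1}(1-\alpha)$. The LR contour based on $n$ observations satisfies*
$$\alpha-\inf_{\vartheta\in\Theta}P_\vartheta\{\pi_X(\theta)\le\alpha\}
=\frac{f_{d+4}(w)^2}{4f_{d+2}(w)}\cdot\frac{\nabla b(\theta)^\top\{\nabla^2k(\theta)\}^{-1}\nabla b(\theta)}{n^3}+o(n^{-3}).$$

The proof is in Appendix A.2. Lemma 3.1 explains the rate. The slope of the power function at the null comes entirely from the variation of the null law, which is of order $n^{-1}$. Its curvature is of order $n$. The power therefore dips below $\alpha$ by an amount of order $(n^{-1})^2/n$. This is well beyond the accuracy of the usual local power expansions, such as that of Peers (1971).

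## 6 Unbiasedness under profiling

Schweder's conjecture also concerns profile deviances. Consider an exponential family as in Section 4. Replacing the data by their sum, take $n=1$, and assume a positive Lebesgue density on $M$. Partition $\theta=(\psi,\eta)$ and $X=(Y,T)$, with $\psi$ of interest and of any dimension. Define
$$\ell(\psi)=\sup_\eta\{\psi\cdot y+\eta\cdot t-k(\psi,\eta)\},\qquad W_\psi=k^*(x)-\ell(\psi).$$
Call the profile deviance *unbiased* if
$$P_\vartheta(W_\psi<h)\le P_{\psi,\eta}(W_\psi<h)\qquad\text{for all }\psi,\eta,\vartheta,h.$$

**Theorem 6.1.** *The profile deviance is unbiased if and only if both of the following hold:*

*(a) the law of $W_\psi$ under $P_{\psi,\eta}$ does not depend on $(\psi,\eta)$;*

*(b) for almost every $t$, $\ell$ equals the conditional log-likelihood given $T=t$, up to a term free of $\psi$.*

*Proof.* For almost every $t$, the conditional laws form an exponential family $e^{\psi\cdot y-k_t(\psi)}$ on the projection of $\Theta$, and they satisfy Assumption 2.2. By steepness, the constrained estimate $\hat\eta(\psi,t)$ exists and is smooth. Put $\hat y(\psi,t)=\nabla_\psi k(\psi,\hat\eta)$. Then $\nabla\ell(\psi)=y-\hat y(\psi,t)$. As a function of $y$, $W_\psi$ is strictly convex, with its unique zero at $\hat y$.

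Assume unbiasedness, and fix $\psi$ and a rational $h>0$. The probability $H_\psi(h)=P_{\psi,\eta}(W_\psi<h)$ is positive and free of $\eta$. The derivative of the power in the direction of $\psi$ vanishes, so
$$E_{\psi,\eta}\big[Y\{1(W_\psi<h)-H_\psi(h)\}\big]=0\qquad\text{for all }\eta.$$
Completeness of $T$ for fixed $\psi$ gives, almost surely,
$$P_\psi(W_\psi<h\mid T)=H_\psi(h),\qquad E_\psi(Y\mid W_\psi<h,T)=E_\psi(Y\mid T).\tag{5}$$
Letting $h\downarrow0$ yields $\hat y(\psi,t)=\nabla k_t(\psi)$. For almost every $t$ this holds on a countable dense set of $\psi$, and then everywhere by continuity. This proves (b).

By (b), $e^{-W_\psi}$ is a ratio ranking in the conditional model. By (5) and Fubini's theorem, it satisfies Theorem 3.2(b) for almost every $t$. Its conditional law is thus free of $\psi$, and the first equality in (5) gives (a).

Conversely, assume (a) and (b). By completeness, for each $\psi$ the conditional law of $W_\psi$ under $\psi$ equals the common unconditional law, for almost every $t$. Lemma 3.1 in the conditional model gives
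$$P_{\psi'}(W_\psi<h\mid T)\le P_\psi(W_\psi<h\mid T)=P_{\psi,\eta}(W_\psi<h).$$
Take expectations under $(\psi',\eta')$. ∎

**Example 6.2** (Normal variance). Take $n\ge2$ normal observations with unknown mean, and let $\psi=-1/(2\sigma^2)$. The profile deviance is a pivot. However, the profile log-likelihood contains $\frac n2\log(-\psi)$, while the conditional one contains $\frac{n-1}2\log(-\psi)$. So (b) fails, which accounts for the known bias of this test and shows that (b) cannot be omitted.

## 7 Conclusion

This paper has identified pivotality as the structure behind unbiased likelihood inference. It is necessary and sufficient for the LR contour to be unbiased. In models without ancillary events, a pivotal ratio is also necessary for any exact unbiased contour to be admissible under concentration risk. The agreement between unbiasedness and efficiency in the standard examples is therefore a feature of those examples.

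Three questions remain open. First, Theorems 4.1 and 4.2 characterize and constrain the pivotal exponential families, but we have not listed them all for $d\ge2$. Second, Theorem 6.1 covers canonical parameters only. Third, the dominating contour of Theorem 3.4 is randomized and its gain has not been quantified. Theorem 5.1 suggests that the gain is small in large samples.

## References

Barbanel, J. B. (2005). *The Geometry of Efficient Fair Division*. Cambridge University Press.

Bar-Lev, S. K., Bshouty, D. and Letac, G. (2002). Normal, gamma and inverse-Gaussian are the only NEFs where the bilateral UMPU and GLR tests coincide. *Ann. Statist.* 30, 1524–1534.

Bar-Lev, S. K. and Hoessly, L. (2026). Exact two-sided p-values in natural exponential families: coincidence, non-uniqueness, and sample-size stability. arXiv:2608.28221.

Barndorff-Nielsen, O. E. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

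Barndorff-Nielsen, O. E. and Cox, D. R. (1979). Edgeworth and saddle-point approximations with statistical applications. *J. R. Stat. Soc. B* 41, 279–312.

Beiglböck, M., Goldstern, M., Maresch, G. and Schachermayer, W. (2009). Optimal and better transport plans. *J. Funct. Anal.* 256, 1907–1927.

Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Ann. Math. Statist.* 26, 21–36.

Blæsild, P. and Jensen, J. L. (1985). Saddlepoint formulas for reproductive exponential models. *Scand. J. Statist.* 12, 193–202.

Christensen, J. P. R. (1970). On some measures analogous to Haar measure. *Math. Scand.* 26, 103–106.

Daniels, H. E. (1980). Exact saddlepoint approximations. *Biometrika* 67, 59–63.

Dawid, A. P. and Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* 21, 1272–1317.

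Donoghue, W. F. (1974). *Monotone Matrix Functions and Analytic Continuation*. Springer.

Kelmans, A. K. (1981). On graphs with randomly deleted edges. *Acta Math. Acad. Sci. Hungar.* 37, 77–88.

Martin, R. and Liu, C. (2013). Inferential models: a framework for prior-free posterior probabilistic inference. *J. Amer. Statist. Assoc.* 108, 301–313.

Martin, R. and Williams, J. P. (2025). Asymptotic efficiency of inferential models and a possibilistic Bernstein–von Mises theorem. *Int. J. Approx. Reason.* 180, 109389.

McCullagh, P. (1987). *Tensor Methods in Statistics*. Chapman and Hall.

Peers, H. W. (1971). Likelihood ratio and associated test criteria. *Biometrika* 58, 577–587.

Pitman, E. J. G. (1939). Tests of hypotheses concerning location and scale parameters. *Biometrika* 31, 200–215.

Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56, 549–567.

Raner, M. (2026a). Efficiency of valid inferential models: Choquet-risk optimal possibility measures, and direct comparisons. arXiv:2606.30229.

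Raner, M. (2026b). Efficient inferential models and their fiducial connections. arXiv:2611.32930.

Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific J. Math.* 17, 497–510.

Schweder, T. (2018). Unbiased confidence. Presentation at the FocuStat Conference, University of Oslo. Cited as reported in Raner (2026a).

Sugiura, N. and Nagao, H. (1968). Unbiasedness of some test criteria for the equality of one or two covariance matrices. *Ann. Math. Statist.* 39, 1686–1692.

Wong, C., Moffa, G. and Kuipers, J. (2025). On a conjecture of Roverato regarding G-Wishart normalising constants. Preprint.

## A Appendix

### A.1 Proof of Theorem 4.2

Write $\kappa(s)$ for the left side of the asserted formula. Put $T(x)=\xi\cdot(x-\mu(\theta))$ and $D_0=D(\cdot,\theta)$, so that $D(\cdot,\theta+s\xi)=D_0-sT+\kappa(s)$. By Theorem 4.1(b), for real $s\in I$ and complex $t$ with $\operatorname{Re}t>n$,
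$$H(s,t):=\int e^{t(sT-D_0)}\,dJ=c(t)\,e^{t\kappa(s)},\qquad c(t)=t\int_0^\infty e^{-th}V(h)\,dh.\tag{6}$$

Fix $\phi\in(-\pi/2,\pi/2)$ and let $t=re^{i\phi}$. We have $V(h)\sim\omega(h)$ as $h\downarrow0$, and $V(h)\le c(n)e^{nh}$. Dominated convergence gives
$$|c(t)|\sim(2\pi/r)^{d/2}\qquad(r\to\infty).\tag{7}$$
In particular, $c(t)\ne0$ for large $r$.

For complex $s$, put $s_\phi=\operatorname{Re}(e^{i\phi}s)/\cos\phi$. The set $S_\phi=\{s:s_\phi\in I\}$ is open and convex, and it contains $I$. The integrand in (6) has modulus $\exp\{r\cos\phi\,(s_\phi T-D_0)\}$. Hence $H(\cdot,t)$ is holomorphic on $S_\phi$, and
$$|H(s,t)|\le c(r\cos\phi)\,e^{r\cos\phi\,\kappa(s_\phi)}.\tag{8}$$

For large $r$, the function $\partial_sH/(tH)$ is meromorphic on $S_\phi$ and equals $\kappa'$ on $I$. It therefore does not depend on $r$. At a pole, its residue would be $j(r)/(re^{i\phi})$, where $j(r)$ is the order of a zero of $H(\cdot,t)$. Since $j(r)$ is a positive integer, this residue cannot be constant in $r$. So there are no poles. Thus $\kappa$ extends holomorphically to $S_\phi$, and (6) holds there.

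Insert (6) in (8), take logarithms, divide by $r$ and use (7). This gives
$$\operatorname{Re}\{e^{i\phi}\kappa(s)\}\le\cos\phi\,\kappa(s_\phi),\qquad s\in S_\phi.\tag{9}$$
The extensions for different $\phi$ agree, because their domains have convex intersections containing $I$.

For $\operatorname{Im}s>0$, choose $\phi=\pi/2-\arg s$. Then $e^{i\phi}=i|s|/s$ and $s_\phi=0$. So $\kappa$ is defined on the whole upper half-plane, and (9) becomes
$$\operatorname{Im}\{\kappa(s)/s\}\ge0.$$

We now use Nevanlinna's theorem (Donoghue, 1974, Ch. II). If $f$ is holomorphic with nonnegative imaginary part on the upper half-plane, and continues across $I$ with real values, then
$$f(s)=a+\beta s+\int_{\mathbb R\setminus I}\Big(\frac1{z-s}-\frac z{1+z^2}\Big)\sigma(dz).$$
Here $a$ is real, $\beta\ge0$, and $\sigma$ is a positive measure that integrates $(1+z^2)^{-1}$. Apply this to $f(s)=\kappa(s)/s$ and subtract $f(0)=0$. We obtain
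$$\kappa(s)=\beta s^2+\int_{\mathbb R\setminus I}\frac{s^2}{1-s/z}\,\frac{\sigma(dz)}{z^2}.$$
Take $\rho$ to be $\beta\delta_0$ plus the image of $z^{-2}\sigma(dz)$ under $z\mapsto1/z$. It is finite because $I$ is a neighbourhood of zero. ∎

### A.2 Proof of Theorem 5.1

For large $n$, the law of $\bar X_n$ has a density. The acceptance region is $A=\{x:2nD(x,\theta)<w_n\}$, where $P_\theta(A)=1-\alpha$ and $w_n\to w$. Write $a_n=(n/2\pi)^{d/2}$ and $\mu=\mu(\theta)$.

*Small volumes.* The Morse lemma with parameters gives local coordinates $z$, smooth in $\theta$, in which $D=\|z\|^2/2$. In these coordinates $J$ has a smooth density equal to one at $z=0$. Odd Taylor terms integrate to zero over balls. Therefore
$$V_\theta(h):=J\{D(\cdot,\theta)\le h\}=\omega(h)\{1+\zeta(\theta)h+O(h^2)\},$$
and this expansion may be differentiated in $\theta$.

Integrate (2), using (3), over a small fixed neighbourhood of $\mu$. Its complement has exponentially small probability. This gives
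$$1=1+\frac{(d/2+1)\zeta(\theta)-b(\theta)/2}{n}+o(n^{-1}),$$
so $\zeta=b/(d+2)$.

*The slope.* We have
$$\nabla_\vartheta P_\vartheta(A)\big|_{\vartheta=\theta}=n\int_A(x-\mu)e^{-nD}\,dm_n.$$
Substitute (3). Holding $w_n$ fixed under differentiation, the leading term of (3) contributes
$$a_n\nabla_\theta\int\big(e^{-nD}-e^{-w_n/2}\big)_+dJ=a_n\int_0^{w_n/2}e^{-y}\,\nabla_\theta V_\theta(y/n)\,dy=\frac{F_{d+4}(w)}{2n}\nabla b+o(n^{-1}).$$
In the second term of (3), write
$$b(\hat\theta(x))=b(\theta)+\nabla b^\top(\nabla^2k)^{-1}(x-\mu)+O(n^{-1}),\qquad x\in A.$$
The constant $b(\theta)$ multiplies the preceding contribution by $O(n^{-1})$. The linear term contributes $-F_{d+2}(w)\nabla b/(2n)+o(n^{-1})$, since $E\{ZZ^\top;\|Z\|^2\le w\}=F_{d+2}(w)I_d$ for standard normal $Z$. The remainders contribute $O(n^{-3/2})$.

Using $F_j-F_{j+2}=2f_{j+2}$, we find
$$\nabla_\vartheta P_\vartheta(A)\big|_{\vartheta=\theta}=-\frac{f_{d+4}(w)}n\nabla b(\theta)+o(n^{-1}).\tag{10}$$

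*The maximum.* Let $Z_n=\sqrt n\,(\nabla^2k)^{-1/2}(\bar X_n-\mu)$, with cumulant function $\chi_n$. For $\vartheta=\theta+n^{-1/2}(\nabla^2k)^{-1/2}z$,
$$Q_n(z):=P_\vartheta(A)=E_\theta\big[1_A\,e^{z\cdot Z_n-\chi_n(z)}\big].$$
On $A$ we have $\|Z_n\|\le C$. Also, $\chi_n\to\|z\|^2/2$ with all derivatives on compact sets. Hence $Q_n$ converges, with two derivatives on compact sets, to $Q(z)=P\{\|Z+z\|^2\le w\}$. This function has its unique maximum at zero, with Hessian $-2f_{d+2}(w)I_d$.

By convexity, for fixed $r$ and large $n$ we have $\chi_n(z)\ge r\|z\|/3$ whenever $\|z\|\ge r$. Taking $r$ large makes $Q_n$ uniformly small on that set. The maximizers of $Q_n$ therefore tend to zero, and Taylor's formula gives
$$\sup_zQ_n(z)-Q_n(0)=\frac{\|\nabla Q_n(0)\|^2}{4f_{d+2}(w)}\{1+o(1)\}.$$
The left side is the quantity in the theorem. The gradient $\nabla Q_n(0)$ is $n^{-1/2}(\nabla^2k)^{-1/2}$ times the vector in (10), which completes the proof. ∎
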